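\documentclass[sigconf, 10pt, nonacm]{acmart}
\usepackage{enumitem}
\usepackage{tikz}

\begin{document}
\title[\textsc{Trivance} by Ring Contraction]{Ring Contraction: A Short Proof that \textsc{Trivance} Is Latency-Optimal on Power-of-Three Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
AllReduce combines one input per node and leaves the result at every node. For small inputs, its cost is mostly the number of communication steps. Juerss, Addanki and Schmid proved that their \textsc{Trivance} pattern takes $\log_3 n$ steps on a bidirectional ring of $n=3^s$ nodes, which is optimal with two ports per node. Their proof determines what each node knows after each step. The standard alternative encodes all forwarding paths in balanced ternary.

In this paper, we prove the theorem by examining only the first step. After that step, every third node holds the sum of three inputs, and these nodes go on to run \textsc{Trivance} on a ring of $n/3$ nodes. The theorem is therefore its own induction hypothesis, and no radii, geometric sums or digit expansions are needed. The proof shows that every input arrives exactly once. It also carries over to the bandwidth-optimal variant on these rings and to tori whose side lengths are powers of three.
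\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}
Distributed training repeatedly sums vectors that are spread over many accelerators, which are often wired as a ring or a torus. Each communication step of this AllReduce operation has a fixed startup cost, so algorithms for short vectors aim for as few steps as possible~\cite{bruck,swing}.

With two ports per node, at least $\log_3 n$ steps are necessary~\cite{bruck}. The \textsc{Trivance} algorithm of Juerss, Addanki and Schmid~\cite{trivance} lets each node exchange data in step $k$ with the two nodes at distance $3^k$. Their main theorem states that this pattern meets the bound when $n$ is a power of three.

In this paper, we show that the theorem follows from cutting the ring into triples once. Figure~\ref{fig:contraction} illustrates the argument. Fix a node $r$ and mark every third node, starting from $r$. In the first step, each unmarked node hands its input to its one marked neighbor. All later distances are multiples of three, so the unmarked nodes can be forgotten. What remains is the same algorithm on a ring one third the size.

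\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.7cm,y=1cm,>=stealth,
  v/.style={circle,draw,inner sep=0pt,minimum size=4.6mm,font=\small},
  m/.style={v,fill=green!25}]
\foreach \i in {0,2,3,5,6,8} {\node[v] (a\i) at (\i,2) {\i};}
\foreach \i in {1,4,7} {
  \node[m] (a\i) at (\i,2) {\i};
  \node[m] (b\i) at (\i,1) {\i};}
\node[m] (c) at (4,0) {4};
\foreach \i/\j in {0/1,1/1,2/1,3/4,4/4,5/4,6/7,7/7,8/7}
  {\draw[->] (a\i) -- (b\j);}
\foreach \i in {1,4,7} {\draw[->] (b\i) -- (c);}
\node[font=\small] at (-1.3,1.5) {step 0};
\node[font=\small] at (-1.3,0.5) {step 1};
\end{tikzpicture}
\Description{Nine nodes are grouped into three triples with middle nodes 1, 4 and 7. These three nodes are then combined at node 4.}
\caption{Contraction for $n=9$ and $r=4$. After step 0, the marked nodes (green) hold all inputs and continue as a ring of three nodes. Only transfers that affect $r$ are drawn.}
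\label{fig:contraction}
\end{figure}

Combining neighbors and recursing on the survivors is a classical technique (Section~\ref{sec:related}), and the algorithm and theorem are those of~\cite{trivance}. Our contribution is the proof:
\begin{itemize}[topsep=0pt,partopsep=0pt]
\item We prove latency-optimality for every $n=3^s$ and every associative and commutative reduction, without using any outside result (Theorem~\ref{the:steps}).
\item We reuse the argument for the bandwidth-optimal variant with $n=3^s$ and for tori with power-of-three sides (Corollaries~\ref{cor:blocks} and~\ref{cor:tori}). For other ring sizes it shows that all data is delivered in $\lceil\log_3 n\rceil$ steps, though with duplicates (Proposition~\ref{prop:any}).
\end{itemize}
The main proof needs only Sections~\ref{sec:model} and~\ref{sec:main}.

\section{Model and Preliminaries}

\subsection{AllReduce and the \textsc{Trivance} Pattern}
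\label{sec:model}
We use the model of~\cite{trivance}. The nodes of the ring are the integers modulo $n$. They follow a fixed schedule of synchronous steps, in each of which a node sends at most two messages and receives at most two. Nodes do not read messages that are merely routed through them.

Every node starts with an input and must obtain the sum of all inputs. Here ``sum'' refers to any associative and commutative operation. For $n=3^s$, \textsc{Trivance} is the following rule:
\begin{quote}
In step $k=0,\dots,s-1$, every node $p$ simultaneously adds to its own value the values of its peers $p-3^k$ and $p+3^k$.
\end{quote}
The theorem in~\cite{trivance} is phrased in terms of whose data a node has received. This is the special case in which node $p$ has input $\{p\}$ and the operation is union. With multiset union, a value also records how often each input has arrived.

\subsection{State-of-the-art Proofs}
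\label{sec:known}
We know of three other ways to prove the theorem, and recall them for comparison only.

\paragraph{Growing Arcs}
The proof in~\cite{trivance} shows by induction that after step $k$ a node knows the inputs within distance $R_k=\sum_{i=0}^k 3^i$. The identity $3^{k+1}-1=2R_k$ ensures that the arcs of a node and its next peers meet without gap or overlap. A second argument compares $R_{s-1}$ with the diameter of the ring. One can shorten this by tracking the center and length of each arc, much as for the concatenation algorithm of Bruck et al.~\cite{bruck}.

\paragraph{Balanced Ternary}
Unrolling all steps expresses the final value of $r$ as a sum over the strings $\epsilon\in\{-1,0,1\}^s$, where $\epsilon$ contributes the input of node $r+\sum_k\epsilon_k3^k$. One then proves, or quotes~\cite[Section~4.1]{knuth}, that these offsets run through $3^s$ consecutive integers, and reduces modulo $n$. Such strings describe the transmitted blocks in~\cite{trivance}. The correctness proof of Swing~\cite{swing} also counts paths and excludes collisions.

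\paragraph{Generating Functions}
The digit argument has a familiar algebraic form. Step $k$ is encoded as multiplication by $z^{-3^k}+1+z^{3^k}$. The product of these factors telescopes to $z^{-(n-1)/2}(z^n-1)/(z-1)$, which is then expanded and reduced modulo $z^n-1$.

\section{Motivation}
\label{sec:motivation}
Each of these proofs first derives an explicit description of the effect of many steps, and then checks that it covers the ring. The description is needed because the theorem says nothing about a run whose \emph{last} step is missing: such a run is an unfinished AllReduce.

We remove the \emph{first} step. On every third node, the rest of the run is a complete AllReduce. Its inputs happen to be partial sums, but the theorem holds for arbitrary inputs and applies to them unchanged. Hence the intermediate values never have to be described (Table~\ref{tab:proofs}).

\begin{table}[t]
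\renewcommand{\arraystretch}{1.3}
\centering
\footnotesize
\begin{tabular}{l|l|l}
\textbf{Proof} & \textbf{Shown by induction} & \textbf{Left to check} \\
\hline
Arcs & extent of every arc & last arc is the ring \\
Ternary & sum over digit strings & strings match nodes \\
Gen.\ functions & product formula & value mod $z^n-1$ \\
\hline
Contraction & the theorem & nothing \\
\end{tabular}
\caption{Four ways to show that $s$ steps suffice for $n=3^s$.}
\label{tab:proofs}
\end{table}

\section{Ring Contraction}

\subsection{Proof of Latency-Optimality}
\label{sec:main}
Lemma~\ref{lem:contraction} states the observation behind Figure~\ref{fig:contraction}, and Theorem~\ref{the:steps} applies it.

\begin{lemma}[Ring contraction]
\label{lem:contraction}
Let $n=3^s$ with $s\ge1$, and mark every third node, starting from any node $r$. After step~$0$, the values of the marked nodes add up to the sum of all inputs. In the remaining steps, the marked nodes run \textsc{Trivance} as a ring of $n/3$ nodes.
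\end{lemma}
\begin{proof}
The triples formed by a marked node and its two neighbors partition the ring, and step $0$ sums each triple at its marked node. In step $k\ge1$, the peers of the marked node $r+3j$ are $r+3(j\pm3^{k-1})$, which is the rule of step $k-1$ for the labels $j$ modulo $n/3$.
\end{proof}

\begin{theorem}[Latency-optimality]
\label{the:steps}
On a ring of $n=3^s$ nodes with arbitrary inputs, the $s=\log_3 n$ steps of \textsc{Trivance} leave the sum of all inputs at every node. In particular, each node receives the data of each of the other $n-1$ nodes exactly once. No two-port schedule delivers all data to a node in fewer steps.
\end{theorem}
\begin{proof}
We use induction on $s$; for $s=0$ there is nothing to do. For $s\ge1$ and any node $r$, step $0$ leaves $r$ in a ring of $3^{s-1}$ nodes that has the same total and runs \textsc{Trivance} (Lemma~\ref{lem:contraction}). By induction, $r$ holds that total after $s-1$ more steps.

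The lower bound is the usual one~\cite{bruck}. A step at most triples the largest number of inputs that have reached any one node, so after $k<s$ steps this number is at most $3^k<n$.
\end{proof}

\noindent This completes the proof of the main theorem. The results below are further uses of the same argument.

\subsection{Bandwidth-Optimal Variant}
The second variant in~\cite{trivance} splits each input of $m$ bytes into $n$ equal blocks, which are summed separately. A Reduce-Scatter phase collects the sum of block $r$ at node $r$. An AllGather phase then sends the finished blocks along the same transfers, reversed in direction and order. Contraction identifies the blocks that must be sent.

\begin{corollary}[Block selection]
\label{cor:blocks}
Let $n=3^s$. In step $k$ of the Reduce-Scatter, let each node send to each peer $p$ only the blocks $r\equiv p\pmod{3^{k+1}}$. Then the two phases complete AllReduce in $2s$ steps, and each node sends $2m(1-1/n)$ bytes.
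\end{corollary}
\begin{proof}
Contracting $k$ times around $r$ leaves the ring $C_k$ of nodes congruent to $r$ modulo $3^k$. Step $k$ computes the values on $C_{k+1}$ from those on $C_k$, and the rule keeps block $r$ in exactly the messages addressed to $C_{k+1}$. So node $r$ obtains the same sum for block $r$ as in Theorem~\ref{the:steps}. Reversing step $k$ spreads this sum from $C_{k+1}$ to $C_k$, so it ends up on the whole ring $C_0$. In each phase, a node sends $\sum_{k=0}^{s-1}2m/3^{k+1}=m(1-1/n)$ bytes.
\end{proof}

\noindent These are the blocks that~\cite{trivance} selects by a recursive search, namely those of $p$ and of the nodes that $p$ reaches after step~$k$. Indeed, the later steps run \textsc{Trivance} on the residue class of $p$ modulo $3^{k+1}$, so $p$ reaches exactly that class.

\subsection{Other Network Sizes}
For $3^s<n<3^{s+1}$, the pattern of~\cite{trivance} runs steps $0,\dots,s-1$ as before and appends one step at distance $d=\lceil(n-3^s)/2\rceil$.

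\begin{proposition}[Delivery]
\label{prop:any}
For $3^s<n<3^{s+1}$, if nodes forward all they hold, these $\lceil\log_3 n\rceil$ steps deliver every input to every node at least once.
\end{proposition}
\begin{proof}
Unroll the ring periodically onto the integers. We claim that, for any inputs on the integers, $s$ steps leave at $p$ the sum over the $3^s$ consecutive positions centered at $p$. This is clear for $s=0$. For $s\ge1$, cut these positions into consecutive triples. Step $0$ sums each triple at its middle, and the middles are the $3^{s-1}$ consecutive members of $p+3\mathbb{Z}$ centered at $p$. The next $s-1$ steps run the same pattern on $p+3\mathbb{Z}$, so induction gives the claim.

The appended step joins at $r$ the intervals centered at $r-d$, $r$ and $r+d$. Since $d\le3^s$, they leave no gap and cover $3^s+2d\ge n$ consecutive positions.
\end{proof}

\noindent Here $3^{s+1}>n$ contributions arrive, so some are duplicates. They are harmless for union or maximum, but must be left out for ordinary addition. We claim only delivery for these sizes, which lie outside the main theorem of~\cite{trivance}.

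\section{Multidimensional Tori}
On a torus, \textsc{Trivance} splits the data into one part per dimension, and each part changes dimension from step to step~\cite{trivance}. The parts are summed independently, so it suffices to consider one. Contraction applies whatever order of dimensions it follows.

\begin{corollary}[Tori]
\label{cor:tori}
Consider a $3^{s_1}\times\dots\times3^{s_D}$ torus with $n$ nodes. Along each dimension $i$, perform steps at distances $1,3,\dots,3^{s_i-1}$ in this order, interleaving the dimensions arbitrarily. After these $\log_3 n$ steps, every node holds the sum of all inputs.
\end{corollary}
\begin{proof}
The case $n=1$ is trivial. Otherwise, fix $r$ and let the first step use dimension $i$. Mark the nodes whose $i$-th coordinate agrees with that of $r$ modulo $3$. On every ring along dimension $i$, the first step gathers the total at the marked nodes. The remaining steps form a schedule of the same kind on the marked torus, whose $i$-th side is $3^{s_i-1}$. Induction on $n$ finishes the proof.
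\end{proof}

\section{Discussion}

\paragraph{Applicability to Other Patterns}
The proof uses only that the three offsets of the first step are distinct modulo $3$, and that the later offsets are three times those of a pattern of the same kind. It therefore also applies on $3^s$ nodes if $p$ receives in step $k$ from $p+a_k3^k$ and $p+b_k3^k$, where $0,a_k,b_k$ are distinct modulo $3$. Bruck's pattern is the case $(a_k,b_k)=(-1,-2)$. Another example uses distances $2$ and then $3$ on nine nodes. There node $0$ first collects the inputs of $7$, $0$ and $2$, which do not form an arc. Correctness thus does not depend on the contiguity that the original proof maintains.

\paragraph{Relation to Balanced Ternary}
Assigning a node to its marked neighbor is a division by three with remainder in $\{-1,0,1\}$. Repeated divisions would produce balanced ternary digits, so the two proofs rest on the same elementary fact. The saving comes from applying it once, to the algorithm itself. This removes both the translation of the algorithm into digit strings and the representation theorem for those strings.

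\section{Related Work}
\label{sec:related}
The algorithm, its variants and their step and byte counts are due to Juerss, Addanki and Schmid~\cite{trivance}. Multiport reduction and concatenation were studied earlier by Bruck and Ho~\cite{bruckho} and Bruck et al.~\cite{bruck}. As we recall it, follow-up work on All-to-All in reconfigurable networks~\cite{retri} uses balanced ternary routes and subrings formed by residue classes. We could not consult its text, and claim neither idea.

The closest argument we have read is Tr\"aff's analysis of Reduce-Scatter on circulant graphs~\cite{traff}. It maintains a shrinking family of partial results that together contain each input once, for a one-port pattern with decreasing distances. K\"uttler and H\"artig~\cite{kuettler} prove a similar exactly-once property for each subtree of the root after a preliminary exchange within groups. The first half of Lemma~\ref{lem:contraction} is a statement of this type. The second half lets us use it without maintaining a family of trees.

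Recursing on a regularly spaced subset is the idea behind cyclic reduction~\cite{hockney} and the prefix circuits of Ladner and Fischer~\cite{ladner}. Hillis and Steele~\cite{hillis} obtain a distance-doubling algorithm by putting the idle processors of a summation tree to work. Our proof can be read as the converse for \textsc{Trivance}: ignoring the nodes that no longer affect $r$ leaves a ternary summation tree. Recursive decompositions also underlie circuit-switched broadcasting on tori~\cite{peters}.

\section{Conclusion}
We proved that \textsc{Trivance} completes AllReduce on a ring of $3^s$ nodes in the optimal $s$ steps, because its first step turns the problem into the same problem on every third node. The same contraction gives the block sets of the bandwidth-optimal variant on these rings and correctness on tori with power-of-three sides. It also leaves a choice of peers in every step, which may be useful on networks where the nearest peers are not the cheapest.

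\begin{thebibliography}{99}

\bibitem{bruckho}
J.~Bruck and C.-T. Ho.
Efficient global combine operations in multi-port message-passing systems.
\emph{Parallel Processing Letters} 3(4):335--346, 1993.

\bibitem{bruck}
J.~Bruck, C.-T. Ho, S.~Kipnis, E.~Upfal, and D.~Weathersby.
Efficient algorithms for all-to-all communications in multiport message-passing systems.
\emph{IEEE Trans. Parallel Distrib. Syst.} 8(11):1143--1156, 1997.

\bibitem{swing}
D.~De~Sensi, T.~Bonato, D.~Saam, and T.~Hoefler.
Swing: Short-cutting rings for higher bandwidth allreduce.
In \emph{Proc. USENIX NSDI}, 2024. arXiv:2401.09356.

\bibitem{hillis}
W.~D. Hillis and G.~L. Steele, Jr.
Data parallel algorithms.
\emph{Commun. ACM} 29(12):1170--1183, 1986.

\bibitem{hockney}
R.~W. Hockney.
A fast direct solution of Poisson's equation using Fourier analysis.
\emph{J. ACM} 12(1):95--113, 1965.

\bibitem{trivance}
A.~Juerss, V.~Addanki, and S.~Schmid.
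Trivance: Latency-optimal AllReduce by shortcutting multiport networks.
arXiv:2602.17254, 2026.

\bibitem{retri}
A.~Juerss and S.~Schmid.
Revisiting Bruck: Phase-efficient All-to-All communication in reconfigurable networks.
2026. Cited from memory.

\bibitem{knuth}
D.~E. Knuth.
\emph{The Art of Computer Programming, Vol.~2: Seminumerical Algorithms}.
3rd edition, Addison-Wesley, 1997.

\bibitem{kuettler}
M.~K\"uttler and H.~H\"artig.
Fault-tolerant Reduce and Allreduce operations based on correction.
arXiv:2602.22445, 2026.

\bibitem{ladner}
R.~E. Ladner and M.~J. Fischer.
Parallel prefix computation.
\emph{J. ACM} 27(4):831--838, 1980.

\bibitem{peters}
J.~G. Peters and M.~Syska.
Circuit-switched broadcasting in torus networks.
\emph{IEEE Trans. Parallel Distrib. Syst.} 7(3):246--255, 1996.

\bibitem{traff}
J.~L. Tr\"aff.
Optimal, non-pipelined reduce-scatter and allreduce algorithms.
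arXiv:2410.14234, 2024.

\end{thebibliography}
\end{document}
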